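# Isomorphisms of Data Models Preserve Both Manifestations of Imprecision

Claude

*Autonomous unpublished manuscript*

## Abstract

Every non-degenerate i.i.d. model is a lossless recoding of the same seed, the unit interval with Lebesgue measure. We ask what becomes of this fact for the stationary, locally imprecise data models of Fröhlich and Williamson, which are parameterized by a set $\mathcal M$ of probabilities and a set $\mathcal N$ of cluster points of relative frequencies. For strictly positive probabilities, we show that an isomorphism can only rearrange the indecomposable sources of imprecision. If $\mathcal M$ is indecomposable and a mild condition on symmetries holds, the abstract typicality space determines both $\mathcal M$ and $\mathcal N$, although it carries no notion of time. For the models without a constraint on cluster points we give two complete classifications: up to isomorphism, and up to isomorphism commuting with the shift. The second extends the Kolmogorov–Ornstein theorem to sets of probabilities. We also determine which of these models can generate which others.

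## 1 Introduction

In precise probability, the choice of a random seed is immaterial. All atomless standard probability spaces are isomorphic (Halmos & von Neumann, 1942). An infinite sequence of tosses of one coin can therefore be recoded, without loss, as a sequence of tosses of any other.

Fröhlich & Williamson (2024) describe a data model by a seed, a generator and a notion of typicality, and they allow typicality to be imprecise. Their stationary models manifest imprecision locally, through a set $\mathcal M$ of probabilities, and in the aggregate, through the set $\mathcal N$ of cluster points of relative frequencies. They show that coherent upper probabilities give typicality spaces in the sense of Galvan (2006), and remark that their model could be moved to the seed space $[0,1)$. This invites a question which seems not to have been asked: *when do two imprecise data models have the same seed?*

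One might expect $\mathcal N$, at least, to be lost, since it depends on the order of the data and an isomorphism need not respect order. We find the following.

- For indecomposable $\mathcal M$, and under a mild condition on symmetries, the seed determines both $\mathcal M$ and $\mathcal N$ up to the names of the outcomes (Theorem 3.2). This covers every imprecise coin with probabilities bounded away from $0$ and $1$.
- For general $\mathcal M$ and no constraint on cluster points, the seed retains exactly two things: which indecomposable factors occur, and whether some precise randomness is left over (Corollary 3.5).
- If isomorphisms must commute with the shift, a complete invariant is the minimal sufficient reduction of $\mathcal M$ together with the entropy *function* on it (Theorem 4.1).
- If recoding may lose information, only three classes remain, and one of them is universal (Theorem 5.1).

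Section 2 fixes the definitions. Sections 3 to 5 present the results and compare them with earlier work. The longer proofs are in the appendix.

*Intended readers.* We write for scholars interested in the frequentist side of imprecise probability, and for ergodic theorists interested in codes that work for many non-stationary measures at once.

*General notation.* We write $\Delta(\Omega)$ for the simplex of probabilities on a finite set $\Omega$, $|\cdot|$ for the Euclidean norm and $H$ for Shannon entropy. The operators $\operatorname{co}$, $\operatorname{ext}$ and $\operatorname{CP}$ give convex hulls, extreme points and cluster points. For a sequence $\mathbf m=(m_i)$, we put $\bar{\mathbf m}_n=\frac1n\sum_{i=1}^n m_i$.

## 2 Data Models and Their Seeds

Let $2\le|\Omega|<\infty$. Throughout, a *credal set* is a nonempty compact convex set $\mathcal M\subseteq\Delta(\Omega)$ **all of whose members have full support**. Thus $\delta:=\min_{m,\omega}m(\omega)>0$. The time set is $I=\mathbb N$, except in Section 4, where $I=\mathbb Z$.

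A sequence $\mathbf m\in\mathcal M^I$ defines the non-stationary, locally precise model $P_{\mathbf m}=\bigotimes_i m_i$. The stationary, locally imprecise model is
$$\overline P_{\mathcal M}(A)=\sup\{P_{\mathbf m}(A):\mathbf m\in\mathcal M^I\},\qquad A\subseteq\Omega^I\text{ Borel}.$$
It extends the i.i.d. model of Walley & Fine (1982).

For nonempty, closed and connected $\mathcal N\subseteq\mathcal M$, the model $\overline P_{\mathcal M\to\mathcal N}$ restricts the supremum to sequences with $\operatorname{CP}(\bar{\mathbf m}_n)=\mathcal N$. Such sequences exist, and under any $P_{\mathbf m}$ the relative frequencies almost surely have the cluster points $\operatorname{CP}(\bar{\mathbf m}_n)$ (Fröhlich & Williamson, 2024, Theorem 3.4 and Proposition A.2). Both models therefore have the form
$$\overline P(A)=\overline P_{\mathcal M}(A\cap C),\tag{1}$$
where $C$ is either $\Omega^I$ or the event that relative frequencies have the cluster points $\mathcal N$. We call $\mathbf m$ *admissible* if $P_{\mathbf m}(C)=1$. A Borel set is *typical* if its complement has upper probability zero.

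**Definition 2.1.** A *generator* from $\overline P$ to $\overline P'$ is a Borel map $\phi$ with $\overline P(\phi^{-1}A)=\overline P'(A)$ for all Borel $A$. It is an *isomorphism* if it restricts to a bijection between typical sets.

The inverse of an isomorphism is Borel, and is again an isomorphism. Isomorphisms preserve the typicality distance $\overline P(A\triangle B)$. We assume no continuity and no compatibility with coordinates.

**Lemma 2.2.**

(a) *If $\mathcal L$ has closed convex hull $\mathcal M$, then $\overline P_{\mathcal M}=\sup_{\mathbf m\in\mathcal L^I}P_{\mathbf m}$.*

(b) *Let $q$ be a probability on a finite set, $\varepsilon>0$, and $I_0\subseteq I$ infinite. Some function of finitely many coordinates in $I_0$ has, under every $P_{\mathbf m}$, a law within $\varepsilon$ of $q$ in total variation.*

*Proof.* (a) If each $m_i$ is the mean of a finitely supported probability $\nu_i$ on $\mathcal L$, then
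$$P_{\mathbf m}=\int P_{\boldsymbol\theta}\,d\nu(\boldsymbol\theta),\qquad \nu=\textstyle\bigotimes_i\nu_i.\tag{2}$$
In general, approximate the $m_i$ from $\operatorname{co}\mathcal L$ with total variation errors of arbitrarily small sum.

(b) The parity of the number of occurrences of a fixed outcome in $n$ trials has bias at most $(1-2\delta)^n$. Use several such parities to sample a dyadic approximation of $q$. ∎

### 2.1 Background on Credal Sets

A *relabelling* of one credal set onto another is a bijection of outcomes which carries the first onto the second. A *symmetry* is a relabelling of a credal set onto itself.

Call $\omega,\tilde\omega$ equivalent if $m(\omega)/m(\tilde\omega)$ is constant on $\mathcal M$. Let $S$ be the set of classes, the minimal sufficient partition. For $\omega\in s\in S$ we have
$$m(\omega)=\hat m(s)\,\kappa_s(\omega),$$
where the probability $\kappa_s$ does not depend on $m$. The map $m\mapsto\hat m$ is an affine bijection onto the *reduction* $\hat{\mathcal M}\subseteq\Delta(S)$. We call $\mathcal M$ *reduced* if all classes are singletons. The reduction is reduced, as is every credal set with nonempty interior in the simplex.

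The strong product is $\mathcal P\otimes\mathcal Q=\operatorname{co}\{p\otimes q:p\in\mathcal P,q\in\mathcal Q\}$. Taking marginals shows that its extreme points are exactly the products of extreme points.

**Definition 2.3.** A credal set on at least two outcomes is *prime* if it is reduced and is not a relabelling of a strong product of two credal sets, each on at least two outcomes.

For example, if $|\Omega|$ is a prime number, every credal set with nonempty interior is prime.

Factors of a reduced product are reduced. By induction we may thus write
$$\hat{\mathcal M}=\mathcal P_1\otimes\dots\otimes\mathcal P_r,\qquad S=S_1\times\dots\times S_r,$$
with prime factors, where $r=0$ if $\mathcal M$ is a singleton. We fix any such factorization.

The elements of $J=I\times\{1,\dots,r\}$ are called *sites*. For $\alpha=(i,l)$, put $\mathcal P_\alpha=\mathcal P_l$ and $S_\alpha=S_l$, and let $X_\alpha(x)$ be the $l$-th component of the class of $x_i$. The conditional law of the data $x$ given $X=(X_\alpha)$ is the same under all $P_{\mathbf m}$ and their mixtures. Primed symbols refer to a second credal set $\mathcal M'$.

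## 3 Isomorphisms of Stationary, Locally Imprecise Data Models

We begin with some isomorphisms that do exist.

**Example 3.1.** Every permutation of time preserves $\overline P_{\mathcal M}$. So does the map which swaps $x_1$ and $x_2$ if the relative frequencies converge, and does nothing otherwise. Grouping trials in pairs gives an isomorphism from $\overline P_{\mathcal M}$ to $\overline P_{\mathcal M\otimes\mathcal M}$.

Our main theorem says that both manifestations of imprecision nevertheless survive.

**Theorem 3.2.** *Let $\mathcal M,\mathcal M'$ be prime, and let $\mathcal N\subseteq\mathcal M$, $\mathcal N'\subseteq\mathcal M'$ be nonempty, closed and connected. Assume one of the following:*

(a) *among the points of $\mathcal N$ closest to the uniform distribution, one is fixed by no nontrivial symmetry of $\mathcal M$;*

(b) *$|\Omega|=2$.*

*Then $\overline P_{\mathcal M\to\mathcal N}$ and $\overline P_{\mathcal M'\to\mathcal N'}$ are isomorphic if and only if a single relabelling carries $\mathcal M$ onto $\mathcal M'$ and $\mathcal N$ onto $\mathcal N'$.*

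The proof is in Appendix A.2. Condition (a) holds for every $\mathcal N$ if $\mathcal M$ has no nontrivial symmetry. Condition (b) covers the running example of Fröhlich & Williamson (2024): for $\mathcal M=[1/3,2/3]$, the choices $\mathcal N=\{1/2\}$ and $\mathcal N=[4/9,1/2]$ give non-isomorphic models, although they agree on every event that depends on finitely many trials.

Behind Theorem 3.2 is a structure theorem for arbitrary credal sets.

**Definition 3.3.** A *rearrangement* consists of a bijection $\pi:J'\to J$ and, for each $\beta\in J'$, a relabelling $g_\beta$ of $\mathcal P_{\pi(\beta)}$ onto $\mathcal P'_\beta$.

**Theorem 3.4 (Rigidity).** *Let $\phi$ be an isomorphism between two models of the form (1), with $I=\mathbb N$ or $\mathbb Z$. For every admissible $\mathbf m$ there is a rearrangement such that*
$$X'_\beta\circ\phi=g_\beta(X_{\pi(\beta)})\quad\text{for all }\beta\in J',\qquad P_{\mathbf m}\text{-almost surely}.$$

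The proof is in Appendix A.1. By Example 3.1, the rearrangement can depend on $\mathbf m$.

**Corollary 3.5.** *$\overline P_{\mathcal M}$ and $\overline P_{\mathcal M'}$ are isomorphic if and only if*

1. *the same primes occur in $\hat{\mathcal M}$ and $\hat{\mathcal M}'$, up to relabelling and ignoring multiplicities, and*
2. *both or neither of $\mathcal M,\mathcal M'$ are reduced.*

*Proof.* Let $\phi$ be an isomorphism. Theorem 3.4 gives condition 1. Suppose $\mathcal M$ is reduced, and choose $\mathbf m,\mathbf m'$ with $\phi_*P_{\mathbf m}=P_{\mathbf m'}$ (Lemma A.1). As $X$ determines $x$, Theorem 3.4 shows that $X'$ determines $x'$ almost surely under $P_{\mathbf m'}$. So every $\kappa'_s$ is a point mass, and $\mathcal M'$ is reduced.

Conversely, under condition 1 each occurring prime occupies countably infinitely many sites on both sides. Hence a rearrangement exists. It matches the products of extreme points, so by Lemma 2.2(a) it is an isomorphism from $\overline P_{\hat{\mathcal M}}$ to $\overline P_{\hat{\mathcal M}'}$.

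Suppose neither set is reduced. Typically every class occurs infinitely often. Let $Y$ list, for each class $s$, the outcomes at the successive visits to $s$. Then $x\mapsto(X,Y)$ is injective on this typical set. Under every $P_{\mathbf m}$, the variable $Y$ is independent of $X$ and has the atomless law $\bigotimes_s\kappa_s^{\mathbb N}$. Combine the rearrangement with an isomorphism between the laws of $Y$ and $Y'$. ∎

## 4 Isomorphisms Which Respect Time

Since the models are stationary, it is natural to ask for stationary recodings. Let $I=\mathbb Z$. A *conjugacy* is an isomorphism which commutes with the shift on a typical set.

**Theorem 4.1.** *$\overline P_{\mathcal M}$ and $\overline P_{\mathcal M'}$ are conjugate if and only if there is a relabelling $\sigma$ of $\hat{\mathcal M}$ onto $\hat{\mathcal M}'$ such that*
$$H(m)=H(m')\qquad\text{whenever }m\in\mathcal M,\ m'\in\mathcal M'\text{ and }\hat m'=\sigma\hat m.$$

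The proof is in Appendix A.3. For singletons, the condition is equality of entropies. For two sets with nonempty interior, it says that one is a relabelling of the other. Between these extremes both ingredients matter.

**Example 4.2.** Let $t$ range over $[1/8,3/8]$, and put
$$\mathcal M=\big\{(\tfrac t2,\tfrac t2,\tfrac12,\tfrac14-\tfrac t2,\tfrac14-\tfrac t2)\big\},\qquad \mathcal M'=\big\{(t,\tfrac14,\tfrac14,\tfrac12-t)\big\}.$$
Both reduce to $\{(t,\frac12,\frac12-t)\}$, and both add $\frac12\log2$ to its entropy. The proof gives a single invertible stationary code which translates five outcomes into four, however $t$ varies over time.

### 4.1 A Comparison to Ergodic Theory

The theorem of Kolmogorov, Sinai and Ornstein (1970) states that, for finite probability vectors, $p^{\mathbb Z}$ and $q^{\mathbb Z}$ are conjugate if and only if $H(p)=H(q)$. It is the singleton case of Theorem 4.1, and we use it in the proof.

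The closest relative of our sufficiency part is Thouvenot's (1975) isomorphism theory relative to a factor, which concerns one stationary measure. Here one code must serve uncountably many mutually singular, non-stationary measures. We obtain it from two familiar devices: the bracket matching associated with Meshalkin's (1959) example, and recoding along the occurrences of a word.

Cerreia-Vioglio et al. (2016) and Feng & Zhao (2021) study maps that preserve lower probabilities or sublinear expectations. Their concern is ergodic theorems, and we know of no isomorphism theorem in that literature.

## 5 Generators and Universal Seeds

We now drop invertibility. A credal set has one of three *types*. It is *precise* if it is a singleton, *full* if it has nonempty interior in the simplex, and *flat* otherwise.

**Theorem 5.1.** *There is a generator from $\overline P_{\mathcal M}$ to $\overline P_{\mathcal M'}$ if and only if $\mathcal M$ is flat or the two sets have the same type. If $\mathcal M$ is flat, $\overline P_{\mathcal M}$ also generates every $\overline P_{\mathcal M'\to\mathcal N'}$.*

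Thus all imprecise coins generate one another. Yet they are isomorphic only if they agree up to exchanging heads and tails.

*Proof.* We first show that an event $A$ with $P_{\mathbf m}(A)=1/2$ for all $\mathbf m$ exists if and only if $\mathcal M$ is not full.

If $\mathcal M$ is not full, there is $f:\Omega\to\mathbb R$ with $\max|f|=1$ and $\mathbb E_mf=0$ on $\mathcal M$. Put $Y_0=1/2$ and $Y_n=Y_{n-1}+Y_{n-1}(1-Y_{n-1})f(x_n)$. Under every $P_{\mathbf m}$ this is a martingale in $[0,1]$. Since $|f(x_n)|=1$ infinitely often, its limit lies in $\{0,1\}$, and is a fair bit.

Suppose $\mathcal M$ is full and $A$ is such an event. Fix $\mathbf m$ and vary its first $n$ terms. The products of these terms span $\mathbb R^{\Omega^n}$, so $P_{\mathbf m}(A\mid x_1,\dots,x_n)=1/2$ for every $n$. This contradicts Lévy's zero-one law.

Hence full sets generate only full sets. Precise sets generate exactly the precise ones.

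For the remaining constructions, $\mathcal M$ is uncountable. Let $L$ be the limiting relative frequency along odd times if it exists in $\mathcal M$, and a fixed point of $\mathcal M$ otherwise. A constant sequence $\mathbf m$ makes $L$ almost surely equal to any prescribed value.

Let $\mathcal M$ be flat. Split the even times into infinitely many infinite blocks, extract a fair bit from each, and form a uniform variable $U$. Choose a Borel surjection $b$ from $\mathcal M$ onto the Borel set of admissible sequences of the target. Use $U$ to sample from $P_{b(L)}$. The output law is always a mixture of admissible products, and each admissible product is attained.

Let both sets be full. Choose interior points $q_n$ of $\mathcal M'$ with $\operatorname{CP}(q_n)=\mathcal M'$. By Lemma 2.2(b), some function $U_n$ of the even coordinates always has its law in $\mathcal M'$ and within $1/n$ of $q_n$. For a Borel surjection $b:\mathcal M\to\mathbb N$, the possible laws of $U_{b(L)}$ form a dense subset of $\mathcal M'$. Repeat this construction on infinitely many disjoint infinite sets of times, and apply Lemma 2.2(a). ∎

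### 5.1 A Comparison to Randomness Extraction

Beigi et al. (2014) consider an adaptive adversary who chooses among finitely many strictly positive dice. They show that nearly fair bits can be extracted exactly when the dice do not span a full-dimensional set. The idea of extracting with a martingale is theirs. In the present models the choice is not adaptive, so nearly fair bits are always available, and the same dimension condition governs *exactly* fair bits instead.

## 6 Discussion

In a precise data model, all modelling assumptions can be placed in an invertible generator. For imprecise models this fails: under the hypotheses of Theorem 3.2, the notion of typicality already contains both $\mathcal M$ and $\mathcal N$.

Some restriction such as positivity is needed, since all vacuous models are isomorphic by the Borel isomorphism theorem. We have not classified sets which touch the boundary of the simplex. We do not know whether Theorem 3.2 holds when both (a) and (b) fail. It also remains open what survives if isomorphisms need only preserve the collection of typical sets.

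## A Appendix

We use the following classical results.

- **Kakutani (1948).** Consider products $\bigotimes\theta_\alpha$ and $\bigotimes o_\alpha$ of finite probability vectors with entries at least $\delta$. They are equivalent if and only if $\sum|\theta_\alpha-o_\alpha|^2<\infty$. In that case the density is the almost surely convergent product of the coordinate densities.
- **Topological zero-one law** (Kechris, 1995, 8.47). If $D$ is countable and discrete, a Borel subset of $D^{\mathbb N}$ which is invariant under changing finitely many coordinates is meagre or comeagre.
- **Lusin–Souslin** (Kechris, 1995, 15.2). A Borel injection between standard Borel spaces has a Borel image and a Borel inverse.

By a monotone class argument, $\mathbf m\mapsto P_{\mathbf m}(A)$ is Borel for every Borel set $A$.

### A.1 Proof of Theorem 3.4

We first recover the extreme product measures from $\overline P$, and then recover the sites from their likelihood ratios. The *core* of $\overline P$ is the set of Borel probability measures $Q\le\overline P$. An isomorphism induces an affine bijection $\phi_*$ between cores.

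**Lemma A.1.** *The core of (1) consists of the mixtures $Q=\int P_{\mathbf m}\,d\nu(\mathbf m)$ with $Q(C)=1$. Its extreme points are the $P_{\boldsymbol\theta}$ with admissible $\boldsymbol\theta\in(\operatorname{ext}\mathcal M)^I$.*

*Proof.* The set $K$ of all mixtures is convex and weakly compact, because $\mathcal M^I$ is compact and $\mathbf m\mapsto P_{\mathbf m}$ is continuous.

Let $Q\le\overline P_{\mathcal M}$. Let $f$ depend on finitely many coordinates and take values in $\{0,1/n,\dots,1\}$. By Lemma 2.2(b), some function $U$ of the other coordinates is always within $\varepsilon$ of uniform on $\{0,\dots,n-1\}$. For $0\le t<n$ put
$$A_t=\{((U+t)\bmod n)<nf\}.$$
The indicators of these events average to $f$, and $P_{\mathbf m}(A_t)\le\mathbb E_{P_{\mathbf m}}f+\varepsilon$. Hence
$$\mathbb E_Qf\le\max_t\overline P_{\mathcal M}(A_t)\le\sup_{\mathbf m}\mathbb E_{P_{\mathbf m}}f+\varepsilon.$$
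Let $\varepsilon\downarrow0$. By affine rescaling and uniform approximation, the bound extends to all continuous $f$. Separation gives $Q\in K$.

Thus the core is $\{Q\in K:Q(C)=1\}$, a face of $K$. By Milman's converse to the Krein–Milman theorem, every extreme point of $K$ is some $P_{\boldsymbol\theta}$. Splitting one coordinate shows that each $\theta_i$ is extreme. Conversely, suppose all $\theta_i$ are extreme and $P_{\boldsymbol\theta}=\int P_{\mathbf m}\,d\nu$. Taking marginals gives $\mathbf m=\boldsymbol\theta$ for $\nu$-almost all $\mathbf m$, so $P_{\boldsymbol\theta}$ is extreme. ∎

Fix an extreme point $P$ of the core. Under $P$ the $X_\alpha$ are independent, with laws $o_\alpha\in\operatorname{ext}\mathcal P_\alpha$. For $\theta\in\operatorname{ext}\mathcal P_\alpha$ define
$$\ell_\alpha^\theta=\log\frac{\theta(X_\alpha)}{o_\alpha(X_\alpha)},\qquad v_\alpha^\theta=\ell_\alpha^\theta-\mathbb E_P\ell_\alpha^\theta,\qquad V_\alpha=\{v_\alpha^\theta:\theta\in\operatorname{ext}\mathcal P_\alpha\}.$$
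The sets $V_\alpha\subseteq L^2(P)$ are bounded, mutually orthogonal, and contain $0$. We also regard their elements as functions on $S_\alpha$. These functions separate points because $\mathcal P_\alpha$ is reduced, so $V_\alpha\ne\{0\}$. The extreme points of $\mathcal P_\alpha$ are the normalizations of $o_\alpha e^v$, $v\in V_\alpha$.

**Lemma A.2.** *Let $V$ be the set of centred log-densities $\log\frac{dQ}{dP}-\mathbb E_P\log\frac{dQ}{dP}$, where $Q$ ranges over the extreme points of the core that are equivalent to $P$. Then*
$$V=\Big\{\sum_\alpha v_\alpha:\ v_\alpha\in V_\alpha,\ \sum_\alpha\|v_\alpha\|_2^2<\infty\Big\}.\tag{3}$$

*Proof.* Drop the indices. All probabilities are at least $\delta$, so
$$\|\theta-o\|_\infty\le\|\ell\|_\infty\le\|\theta-o\|_\infty/\delta,\qquad 0\le-\mathbb E_P\ell\le|\theta-o|^2/\delta.$$
The last inequality bounds relative entropy by the $\chi^2$-divergence. Since $\min\ell\le0\le\max\ell$, we also have
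$$\|v\|_2\le\|\ell\|_\infty\le2\|v\|_\infty\le2\delta^{-1/2}\|v\|_2.$$
So $\|v\|_2$ is uniformly comparable to $|\theta-o|$.

By Kakutani's theorem, the measure $Q$ with site laws $\theta_\alpha$ is equivalent to $P$ exactly when $\sum\|v_\alpha^{\theta_\alpha}\|_2^2<\infty$. In that case $Q(C)=1$, so $Q$ is an extreme point of the core. Moreover $\log\frac{dQ}{dP}=\sum\ell_\alpha^{\theta_\alpha}$. The means are summable and the centred series converges in $L^2$, which gives (3). ∎

The measure $\phi_*P$ is extreme in the second core, and $\frac{d\phi_*Q}{d\phi_*P}\circ\phi=\frac{dQ}{dP}$. So *the same set* $V$ has a second decomposition of the form (3), into sets $V'_\beta$ of functions of the independent variables $X'_\beta\circ\phi$.

The next proof adapts the standard argument that $L$-projections commute, a fact due to Cunningham (1960).

**Lemma A.3.** *For each $\alpha$, we have $V_\alpha=\sum_\beta(V_\alpha\cap V'_\beta)$, and only finitely many summands differ from $\{0\}$.*

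*Proof.* Work in the closed linear span of $V$. Let $E_\alpha$ and $F_\beta$ be the orthogonal projections onto the finite-dimensional spans of $V_\alpha$ and $V'_\beta$. Consider the width
$$w(u)=\sup_{v,\tilde v\in V}\langle u,v-\tilde v\rangle\in[0,\infty].$$
It is even and subadditive, and vanishes only at $0$. It is finite on $\operatorname{span}V_\alpha$, since $V_\alpha$ is bounded. If $R$ is any of our projections, then $V=RV+(1-R)V$ by (3), and hence
$$w(u)=w(Ru)+w((1-R)u).$$

Let $E=E_\alpha$, $F=F_\beta$ and $u\in\operatorname{span}V_\alpha$. Put $y=(1-E)Fu=-(1-E)(1-F)u$. Splitting first by $F$ and then by $E$ gives
$$w(u)=w(EFu)+w(E(1-F)u)+2w(y)\ge w(u)+2w(y).$$
Thus $y=0$, which means that $F_\beta$ preserves $\operatorname{span}V_\alpha$.

By (3), $V\cap\operatorname{span}V_\alpha=V_\alpha$ and $F_\beta V=V'_\beta\subseteq V$. So each $v\in V_\alpha$ is the sum of the vectors $F_\beta v\in V_\alpha\cap V'_\beta$. These intersections are mutually orthogonal in a finite-dimensional space, so only finitely many are nonzero. Conversely, a sum of one element from each lies in $V\cap\operatorname{span}V_\alpha$. ∎

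**Lemma A.4.** *For each $\alpha$, exactly one of these summands differs from $\{0\}$.*

*Proof.* At least one does, since $V_\alpha\neq\{0\}$. Suppose there are more. Let $W_1$ be one of them and $W_2$ the sum of the others. Then $V_\alpha=W_1+W_2$, and the families $W_1,W_2$ are independent under $P$.

Each $W_k$ induces a partition $\Pi_k$ of $S_\alpha$. It has at least two cells, because a nonzero centred function is not constant. Every cell of $\Pi_1$ meets every cell of $\Pi_2$, by independence. They meet in a single point, because $V_\alpha$ separates points.

We may therefore identify $S_\alpha$ with $\Pi_1\times\Pi_2$ and write $o_\alpha=o^1\otimes o^2$. The extreme points of $\mathcal P_\alpha$ are then the normalizations of
$$(o^1e^{u_1})\otimes(o^2e^{u_2}),\qquad u_1\in W_1,\ u_2\in W_2.$$
So $\mathcal P_\alpha$ is a strong product, contrary to primality. ∎

*Proof of Theorem 3.4.* First consider the extreme point $P$. Each $V_\alpha$ lies in some $V'_\beta$, and by symmetry each $V'_\beta$ lies in some $V_\alpha$. Orthogonality yields a bijection $\pi$ with $V'_\beta=V_{\pi(\beta)}$.

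Since these families separate points, $X'_\beta\circ\phi$ and $X_{\pi(\beta)}$ generate the same $\sigma$-algebra up to null sets. All their values have positive probability. Hence $X'_\beta\circ\phi=g_\beta(X_{\pi(\beta)})$ almost surely, for a bijection $g_\beta$. This bijection matches $o_{\pi(\beta)}$ with $o'_\beta$ and $V_{\pi(\beta)}$ with $V'_\beta$. It therefore matches the extreme points of the two primes, and is a relabelling.

Now let $\mathbf m$ be any admissible sequence, and use (2) with $\mathcal L=\operatorname{ext}\mathcal M$. Then $\nu$-almost every $\boldsymbol\theta$ is admissible. Consider the countably many events
$$B_{\alpha\beta g}=\{X'_\beta\circ\phi=g(X_\alpha)\}.\tag{4}$$
Changing finitely many terms of $\boldsymbol\theta$ does not change the null sets of $P_{\boldsymbol\theta}$. By Kolmogorov's zero-one law, each statement "$P_{\boldsymbol\theta}(B_{\alpha\beta g})=1$" has a $\nu$-almost surely constant truth value. So one rearrangement works for $\nu$-almost all $\boldsymbol\theta$. By (2), it works for $\mathbf m$. ∎

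### A.2 Proof of the Main Theorem 3.2

Sufficiency is immediate. Let $\phi$ be an isomorphism. By Theorem 3.4 we may relabel so that $\mathcal M'=\mathcal M$. Let $\Gamma$ be its symmetry group. We take the uniform distribution as the origin, so that $\Gamma$ acts by orthogonal maps.

The sites are now just the times. For a rearrangement $\rho$, put $(\rho\mathbf m)_j=g_jm_{\pi(j)}$. If $\rho$ represents $\phi$ under $P_{\mathbf m}$, then $\phi_*P_{\mathbf m}=P_{\rho\mathbf m}$ lies in the second core. Hence
$$\operatorname{CP}(\overline{\rho\mathbf m}_n)=\mathcal N'.\tag{5}$$
The difficulty is that $\rho$ depends on $\mathbf m$. We construct a large family on which it does not.

*Step 1: slow sequences.* Let $D$ be a countable dense subset of $\mathcal N$, with the discrete topology. As $\mathcal N$ is compact and connected, for each $k$ there is $L_k\geq1$ such that any two of its points are joined by a chain in $\mathcal N$ with exactly $L_k$ steps, each of length at most $1/k$. To see this, join the points of a finite net and pad with repetitions. Fix such a chain for each $k$ and each ordered pair in $D$, choosing the constant chain for equal endpoints.

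For $z\in D^{\mathbb N}$, concatenate the $k$-th chains from $z_k$ to $z_{k+1}$ into a sequence $(c_n)$. Put
$$m^z_i=c_n\qquad\text{for }n!\le i<(n+1)!.$$
At the end of block $n$ the running average is $c_n+O(1/n)$. During the next block it moves along a segment towards $c_{n+1}$. Since $|c_{n+1}-c_n|\to0$, the running averages have the cluster points $\operatorname{CP}(c_n)$. So $\mathbf m^z$ is admissible whenever each element of $D$ occurs infinitely often in $z$, which is a comeagre condition.

*Step 2: one rearrangement.* Each $m_i^z$ depends on finitely many terms of $z$, and a finite change of $z$ causes a finite change of $\mathbf m^z$. For the events (4), each set $\{z:P_{\mathbf m^z}(B_{\alpha\beta g})=1\}$ is therefore meagre or comeagre. There are countably many such sets. So a single $\rho$ satisfies (5) with $\mathbf m=\mathbf m^z$ for comeagre many $z$.

*Step 3: an inclusion.* Let $A\in\operatorname{co}\Gamma$ be any cluster point of the linear maps $A_n=\frac1n\sum_{j\le n}g_j$. We claim that
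$$A\mathcal N\subseteq\mathcal N'.\tag{6}$$
Fix $q\in D$. If $z$ is eventually equal to $q$, then $(\rho\mathbf m^z)_j=g_jq$ for all but finitely many $j$, so $\overline{\rho\mathbf m^z}_n-A_nq\to0$. Such $z$ are dense. Hence each of the open sets
$$\{z:\ |\overline{\rho\mathbf m^z}_n-Aq|<1/k\text{ for some }n\ge k\}$$
is dense. By Baire's theorem, some $z$ lies in all of them and satisfies (5). Thus $Aq\in\mathcal N'$, and (6) follows by taking closures.

The same argument for $\phi^{-1}$ gives $A'\in\operatorname{co}\Gamma$ with $A'\mathcal N'\subseteq\mathcal N$.

*Step 4: case (a).* Let $q\in\mathcal N$ have minimal norm and trivial stabilizer. Then
$$|q|\le|A'Aq|\le|Aq|\le|q|.$$
The points $gq$, $g\in\Gamma$, are distinct and have norm $|q|$. Strict convexity forces $A=g$ for some $g\in\Gamma$. As $gq$ also has trivial stabilizer, likewise $A'=g'\in\Gamma$.

Now $g'g\mathcal N\subseteq g'\mathcal N'\subseteq\mathcal N$. Since $g'g$ has finite order, both inclusions are equalities, so $\mathcal N'=g\mathcal N$.

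*Step 5: case (b).* If (a) fails, then $\Gamma=\{\pm1\}$ and $0\in\mathcal N$. By (6), also $0\in\mathcal N'$. Relabel each side so that
$$\mathcal N=[a,R],\qquad\mathcal N'=[a',R'],\qquad -R\le a\le0,\quad -R'\le a'\le0,$$
and apply Steps 1 to 3 to the relabelled models. The terms of $\rho\mathbf m^z$ lie in $[-R,R]$, so $R'\le R$. By symmetry, $R'=R$.

Suppose $a\ne a'$. Exchanging the models if necessary, assume $a<a'$.

If $a>-R$, take $z$ satisfying (5) and times along which $\overline{\rho\mathbf m^z}_n\to R$. Every term is at most $R$, and the terms with $g_j=-1$ are at most $-a<R$. So $A_n\to1$ along these times. Then (6) gives $\mathcal N\subseteq\mathcal N'$, a contradiction.

If $a=-R$, choose $D=-D$ and equally spaced chains, so that $\mathbf m^{-z}=-\mathbf m^z$. For comeagre many $z$, both $z$ and $-z$ satisfy (5). Hence $\mathcal N'=-\mathcal N'$, so $a'=-R=a$, again a contradiction. ∎

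### A.3 Proof of Theorem 4.1

Put $h(s)=H(\kappa_s)$, so that $H(m)=H(\hat m)+\mathbb E_{\hat m}h$. The condition of the theorem then reads
$$\mathbb E_{\hat m}[h-h'\circ\sigma]=0\qquad\text{for all }\hat m\in\hat{\mathcal M}.\tag{7}$$

#### A.3.1 Necessity

Let $\phi$ be a conjugacy. Take $p=(p_1,\dots,p_r)\in\prod_l\mathcal P_l$, let $m\in\mathcal M$ satisfy $\hat m=\bigotimes_l p_l$, and put $P=m^{\mathbb Z}$. Apply Theorem 3.4, and write $\pi(0,l)=(k_l,\tau(l))$ and $g_l=g_{(0,l)}$. Since $P$ is stationary and $\phi$ commutes with the shift,
$$X'_{(j,l)}\circ\phi=g_l(X_{(j+k_l,\tau(l))})\qquad P\text{-almost surely, for all }j.$$
The $X_\alpha$ are independent and non-constant under $P$, so $\pi(j,l)=(j+k_l,\tau(l))$. As $\pi$ is bijective, so is $\tau$. Thus $\tau$ and the $g_l$ define a relabelling $\sigma$ of $\hat{\mathcal M}$ onto $\hat{\mathcal M}'$, which may depend on $p$.

Under $\phi_*P$, the classes are i.i.d. with law $\sigma\hat m$. By Lemma A.1, $\phi_*P$ is a mixture of products from $\mathcal M'$, so its conditional law given the classes is the product of the $\kappa'_s$. Hence $\phi_*P=(m')^{\mathbb Z}$ with $\hat m'=\sigma\hat m$. Invariance of entropy gives $H(m)=H(m')$.

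The convex set $\prod_l\mathcal P_l$ is therefore covered by the zero sets of the finitely many polynomials
$$p\mapsto\mathbb E_{\otimes_l p_l}[h-h'\circ\sigma],$$
one for each relabelling $\sigma$. This set has nonempty interior in its affine hull, so one of the polynomials vanishes on all of it. Linearity in $\hat m$ gives (7).

#### A.3.2 Sufficiency

Identify $S$ with $S'$ through $\sigma$, and put $f=h-h'$. We keep the sequence $\mathbf s=(s_i)$ of classes unchanged, and move entropy from times with $f>0$ to times with $f<0$.

*Step 1: a typical set.* Define a walk by $W_0=0$ and $W_i-W_{i-1}=f(s_i)$. Let $Z$ be the set of $\mathbf s$ such that

- every finite word occurs infinitely often in both directions, and
- unless $f\equiv0$, the walk is unbounded below in both directions.

This set is Borel and shift-invariant. The first condition holds almost surely under every $P_{\mathbf m}$, by the Borel–Cantelli lemma. For the second, the increments are independent and bounded, are centred by (7), and have variance at least $\delta\max f^2$. The central limit theorem and Kolmogorov's zero-one law give the condition. So $Z$ is typical.

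*Step 2: a transport plan.* For $\mathbf s\in Z$, put $a_{ii}=\min\{h(s_i),h'(s_i)\}$, and $a_{ij}=0$ for $j<i$. For $i<j$, let $a_{ij}$ be the length of the possibly empty interval
$$\Big\{y:\ \max(W_{i-1},W_j)<y\le\min_{i\le t<j}W_t\Big\}.$$

For fixed $i$, these intervals partition $\{y:W_{i-1}<y\le W_i\}$, according to the first time $j>i$ with $W_j<y$. For fixed $j$, they partition $\{y:W_j<y\le W_{j-1}\}$, according to the last time $i-1<j$ with $W_{i-1}<y$. Consequently
$$\sum_j a_{ij}=h(s_i),\qquad\sum_i a_{ij}=h'(s_j).\tag{8}$$

The *row word* at $i$ is $(s_i,\dots,s_k)$, where $k\ge i$ is least with $W_k\le W_{i-1}$. The entries $a_{ij}$ vanish for $j>k$, and the word determines $a_{ii},\dots,a_{ik}$. Every occurrence of this word is the row word at its starting time. So each row word that occurs does so infinitely often in both directions.

The corresponding statements hold for the *column word* $(s_k,\dots,s_j)$ at $j$, where $k\le j$ is greatest with $W_{k-1}\le W_j$.

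*Step 3: recoding.* For each of the countably many possible values $a$, fix a finitely supported probability $\mu_a$ on $\mathbb N$ with entropy $a$. In particular, $\mu_0$ is a point mass.

Consider a row word $w$ with first letter $s$ and row entries $b_0,\dots,b_n$. By (8) and Ornstein's theorem, there is a conjugacy
$$\psi_w:\ \kappa_s^{\mathbb Z}\longrightarrow(\mu_{b_0}\otimes\dots\otimes\mu_{b_n})^{\mathbb Z}.$$
We take it to be a Borel bijection between shift-invariant Borel sets of full measure.

Given data $x$ with classes $\mathbf s\in Z$, list the outcomes at the times with row word $w$ in increasing order of time, and apply $\psi_w$. Write the output at each such time $i$ into the entries $y_{ii},\dots,y_{i,i+n}$ of an array $y$. Fill all remaining entries with the atom of $\mu_0$. Since $\psi_w$ commutes with the shift, the choice of origin in the list does not matter.

Conditionally on $\mathbf s$, the lists for different $w$ are independent, with the laws $\kappa_s^{\mathbb Z}$. This holds under every $P_{\mathbf m}$. Hence $\Psi(x)=(\mathbf s,y)$ is a Borel injection on a typical, shift-invariant set. It commutes with the shift, which acts diagonally on the array. Given $\mathbf s$, the array has the law $\bigotimes_{i,j}\mu_{a_{ij}}$.

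Using columns and $\kappa'$, we obtain a map $\Psi'$ for the second model with the same conditional law. Thus $\Psi_*P_{\mathbf m}=\Psi'_*P_{\mathbf m'}$ whenever $\hat m_i=\hat m'_i$ for all $i$. The images of $\Psi$ and $\Psi'$ are Borel, and their intersection has full measure under all these laws.

It follows that $\phi=(\Psi')^{-1}\circ\Psi$ is a shift-commuting Borel bijection between typical sets, with $\phi_*P_{\mathbf m}=P_{\mathbf m'}$ for every $\mathbf m$. Since $\mathbf m\mapsto\mathbf m'$ is a bijection from $\mathcal M^{\mathbb Z}$ onto $(\mathcal M')^{\mathbb Z}$, taking suprema shows that $\phi$ is a conjugacy. ∎
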